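# Which Regular Regret Bounds Are Achievable? A Characterization up to log log T with Nested Random Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for the stochastic multi-armed bandit are usually proved or refuted one at a time. We give one test for a whole class of them. Fix a known horizon $T$ and consider bounds that depend only on the gaps (capped at 1), are at least the cost $\min(T\Delta_i,\log T/\Delta_i)$ of any single arm, and are *regular*. Roughly, a regular bound grows by at most a constant factor when the clearly bad arms are made worse, twice as crowded, or twice as close to the best arm. If any algorithm attains such a bound on Gaussian arms, then a constant multiple of the bound satisfies an explicit finite-time Lai–Robbins inequality. Conversely, if the inequality holds, then arm elimination on nested random clusters attains the bound on all sub-Gaussian instances, up to a factor $O(\log\log T)$. This factor cannot be reduced in general, by any algorithm.

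## 1 Introduction

In the stochastic bandit problem, a learner pulls one of $K$ arms at each of $T$ timesteps and receives an independent reward from that arm. Arm $i$ has unknown mean $r_i$, and $r^*=\max_i r_i$. We define its gap as $\Delta_i=\min(1,r^*-r_i)$; the cap has no effect when the means lie in $[0,1]$. If $N_i$ is the number of pulls of arm $i$, the regret is

$$R_T=\sum_{i=1}^K\Delta_i\,\mathbb E[N_i].$$

Guarantees on $R_T$ are often incomparable. UCB-Improved has the better bound on some instances and MOSS on others. When many arms are good, a random subset of the arms can beat both. Bubeck and Cesa-Bianchi (2012) asked for one algorithm that improves on MOSS and UCB-Improved together. The manuscript *Improved Regret Bounds with Clustered UCB* (henceforth ClusUCB) proposed that elimination on random clusters, suitably tuned, can do this.

We study the two general questions behind that proposal. Which functions of the gaps are achievable as regret bounds? Can tuned random clustering attain all of them?

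### Related work

Lai and Robbins (1985) found the optimal regret as $T\to\infty$ on a fixed instance. Finite-time guarantees include those of UCB1 (Auer et al., 2002), MOSS (Audibert and Bubeck, 2009) and UCB-Improved (Auer and Ortner, 2010). Garivier et al. (2019) give finite-time lower bounds.

The closest work is by Lattimore. His Ada-UCB matches the worst-case bound of MOSS and the gap-dependent bound of UCB-Improved, and is nearly optimal among algorithms that have a UCB-type guarantee (Lattimore, 2018). He also determined the achievable worst-case regrets when these may depend on the label of the best arm (Lattimore, 2015). *We do not assume a UCB-type guarantee, and our bounds may depend on the whole gap vector.*

Sampling a subset of the arms goes back to infinitely many-armed bandits (Berry et al., 1997; Wang et al., 2008). Subsets of several sizes are used by Katz-Samuels and Jamieson (2020) and by Zhu and Nowak (2020). Full adaptation to the number of optimal arms is impossible (Zhu and Nowak, 2020; de Heide et al., 2021; Ji et al., 2026). Zhu and Nowak obtain Pareto-optimal polynomial rates up to logarithmic factors. *These lower bounds hide a few better arms in an instance. We show that, within our class and up to $\log\log T$, there is no other obstruction.*

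Iterated logarithms arise when an arm must survive tests at many scales (Farrell, 1964). In best-arm identification their cost is the gap entropy (Chen et al., 2017; Aronow et al., 2026). *We adapt that idea to show that our factor is necessary.*

### Contribution

For regular bounds above a single-arm floor, both defined in Section 2, we prove the following.

1. One explicit inequality is necessary for achievability up to a constant, and sufficient up to $O(\log\log T)$.
2. One algorithm, NestUCB, attains every such achievable bound up to that factor. The target bound enters only through the sizes of its random clusters.
3. The factor $\log\log T$ between the inequality and achievability is unavoidable.

Section 2 gives the definitions and Section 3 the algorithm. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries

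Fix $K\ge2$ and $T\ge16$, both known. Rewards are 1-sub-Gaussian. We write $a\vee b=\max(a,b)$ and $\log_+y=\log(1\vee y)$. The letters $c,C$ denote positive universal constants, and $C_\kappa$ depends only on $\kappa$.

In the analysis, arms are sorted so that the gap vector is $\Delta=(0=\Delta_1\le\dots\le\Delta_K)$. Let $M(h)=\#\{i:\Delta_i\le h\}$.

A **bound** is a function $B$ from gap vectors to $[0,\infty]$. Unsorted lists are sorted before $B$ is applied. A bound is **achievable** if some algorithm has $R_T\le B(\Delta)$ on every instance with unit-variance Gaussian arms. Arm $i$ is **bad** if $T\Delta_i>B(\Delta)$, that is, if playing it throughout would violate the bound.

**Definition 1.** For $\kappa\ge1$, a bound $B$ is *$\kappa$-regular* if

$$B(\Delta_1,\dots,\Delta_k,D_1,\dots,D_{K-k})\le\kappa A^\kappa B(\Delta)$$

whenever arm $k+1$ is bad, $A\ge1$ is an integer, and $\Delta_{k+\lceil j/A\rceil}/A\le D_j\le1$ for all $j$.

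Taking $A=1$ says that making bad arms worse does little harm. Larger $A$ lets them become $A$ times closer and $A$ times more crowded. Nothing is assumed about changing the other arms.

The class of $\kappa$-regular bounds is closed under minima, maxima and multiplication by constants $a\ge1$. The basic example is

$$b+T\Delta_l+\sum_{i>l}\phi(\Delta_i),\tag{1}$$

where $b\ge0$ and $\phi\ge0$ is nonincreasing with $\phi(y/A)\le A\phi(y)$. This bound is 2-regular. Indeed, only arms after $l$ can be bad, so moving them does not increase the $l$-th smallest gap, and $\sum_j\phi(D_j)\le A^2\sum_{i>k}\phi(\Delta_i)$. Minima of such expressions cover the usual bounds for UCB1, UCB-Improved and MOSS, as well as bounds that improve with the number of good arms.

We consider bounds above the **floor**

$$F(\Delta)=1\vee\max_i\min\{T\Delta_i,\ \log T/\Delta_i\}.$$

This is essentially one term of the UCB1 bound. It is 1-regular and at most $\sqrt{T\log T}$. If $B\ge F$, every bad arm satisfies

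$$\log T/\Delta_i\le B(\Delta)<T\Delta_i.\tag{2}$$

For a nondecreasing $D\in[0,1]^K$, an integer $1\le k\le K$ and $h\in(0,1]$, define

$$b_D(k,h)=\inf_{0=\delta_1\le\dots\le\delta_k\le h}B(\delta_1,\dots,\delta_k,\ D_{k+1}\vee h,\dots,D_K\vee h),$$

$$\theta_D(h)=\max_{k}\frac1k\log_+\frac{Th}{b_D(k,h)}.$$

Thus $b_D(k,h)$ is the strongest promise that $B$ makes after $k$ of the top arms are lifted by about $h$. The quantity $\theta_D(h)$ is the evidence per arm needed to keep every such promise.

**Definition 2.** A bound $B$ satisfies the *lifting inequality* if, for every gap vector $\Delta$,

$$\Gamma_B(\Delta):=\sum_{i\text{ bad}}\frac{\theta_\Delta(\Delta_i)}{\Delta_i}\le B(\Delta).\tag{3}$$

Note that $\Gamma_{aB}\le\Gamma_B$ for $a\ge1$.

## 3 Nested-cluster UCB algorithm

### Algorithm

A cluster consists of *copies* of arms, and each copy uses its own fresh samples. The *density* of a cluster is its sampling rate, in copies per arm. A small density ignores most arms. A large density raises confidence by repetition. Set

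$$h_m=2^{-m},\quad x=2\log T,\quad J=\lceil\log_2T\rceil+1,\quad\rho=\frac1{16J^2},$$

$$n_m=4^m\lceil128\log(2/\rho)\rceil,\qquad v_m=4^m\lceil128x\rceil.$$

**Algorithm 1: NestUCB$(B,\kappa)$.** Execution ends after $T$ pulls.

1. Set $\hat M_0=K$ and $d_0=\mathrm{Density}(0)$. Give each arm an independent Poisson$(d_0)$ number of live copies. Set $u=-\infty$ and let any arm be the champion.
2. For rounds $m=1,2,\dots$, while some copy is live:
   - **Test.** Pull each live copy $a$ exactly $n_m$ times, and let $Y_a$ be the average.
   - **Reference.** Scan the copies with $Y_a>u$ in decreasing order of $Y_a$. Verify each with $v_m$ further pulls, whose average is $V_a$. Stop at the first copy with $V_a\ge Y_a-h_m/4$. If there is one and $V_a-h_m/8>u$, set $u=V_a-h_m/8$ and make its arm the champion.
   - **Arm elimination.** Delete the copies with $Y_a<u-2h_m$. If the test involved at least $2x$ copies and more than half were deleted, test the survivors afresh and repeat this step.
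   - **Cluster thinning.** Let $L_m$ be the number of live copies. Set $\hat M_m=4(L_m+x)/d_{m-1}$ and $d_m=\min\{d_{m-1},\mathrm{Density}(m)\}$. Keep each live copy independently with probability $d_m/d_{m-1}$.
3. Pull the champion for the remaining time.

**Subroutine: Density$(m)$.**

1. For $1\le i\le K$, set $\hat\Delta_i=\min\{h_s:0\le s\le m,\ \hat M_s\ge i\}$.
2. Set $\displaystyle\hat\theta_m=\max_k\frac1k\log_+\frac{Th_m}{\kappa2^\kappa\,b_{\hat\Delta}(k,h_m)}$.
3. Return $\max\{4\hat\theta_m,\ 160x/\hat M_m\}$.

The rounds follow UCB-Improved. Repeating a test while it removes many arms is an idea from Chen and Li (2015). Here it makes $\hat M_m$ a usable estimate of $M(h_m)$, so the algorithm learns the coarse shape of the instance as it proceeds. It then keeps just enough copies to protect every instance of that shape.

## 4 Main results

**Theorem 1.** *Let $B\ge F$ be $\kappa$-regular. If $B$ is achievable, then $68\kappa B$ satisfies the lifting inequality, and on every 1-sub-Gaussian instance NestUCB$(68\kappa B,\kappa)$ has*

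$$R_T\le C_\kappa\log\log T\cdot B(\Delta).$$

*Proof.* Combine Propositions 1 and 2 below. □

**Remark 1.** Suppose that any algorithm has a regular guarantee $B$ on Gaussian arms. Applying Theorem 1 to $B\vee F$ shows that tuning the cluster sizes reproduces that guarantee, up to the floor and $O(\log\log T)$. In this sense the proposal of ClusUCB is correct for a different clustering scheme, and it extends far beyond MOSS and UCB-Improved.

**Remark 2.** The term $k=1$ in (3) is the Lai–Robbins bound, with $\log T$ replaced by the confidence that $B$ itself demands. Larger values of $k$ matter when $B$ promises more on instances with many good arms.

**Proposition 1.** *If $B\ge F$ is $\kappa$-regular and achievable, then $68\kappa B$ satisfies (3).*

The proof is in **Appendix A**. It is the standard change of measure, applied to $k$ arms at once.

**Proposition 2.** *If $B\ge F$ is $\kappa$-regular and satisfies (3), then on every 1-sub-Gaussian instance NestUCB$(B,\kappa)$ has*

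$$R_T\le\big(16\kappa^2160^\kappa+C\kappa\log\log T\big)B(\Delta).$$

The proof is in **Appendix B**. Regularity is used in both directions. It shows that the estimated density is large enough to retain a good arm, and small enough for (3) to pay for the tests.

**Theorem 2.** *For infinitely many $K$, with $T=K^5$, there is a 2-regular bound $B\ge F$ that satisfies (3), but for which $c\log\log T\cdot B$ is not achievable.*

The proof is in **Appendix C**. Hence no algorithm improves the order of the factor in Proposition 2.

## 5 Applications

We first return to the motivating question. Up to constants, the UCB-Improved bound is

$$U(\Delta)=\min_l\Big\{T\Delta_l+\sum_{i>l}\frac{\log(e^2+T\Delta_i^2)}{\Delta_i}\Big\}.$$

**Corollary 1.** *For $B=F\vee\min\{U,\sqrt{KT}\}$, the bound $12B$ satisfies (3).*

*Proof.* If $k\le M(2h)/2$, each vector in the definition of $b_\Delta(k,h)$ has at least $M(2h)/2$ entries in $[h,2h]$ after its first $k$. On that vector $U\ge\min\{Th,M(2h)/(2h)\}$. For larger $k$ we use $B\ge1$. Therefore

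$$\theta_\Delta(h)\le\log_+\frac{Th}{\sqrt{KT}}+\log_+\frac{2Th^2}{M(2h)}+\frac{2\log T}{M(2h)}.$$

Grouping the bad gaps dyadically and using (2), the third term contributes at most $8B$ to $\Gamma_B$. If $U\le\sqrt{KT}$, the first two terms contribute at most $2U$. In all cases they contribute at most $\sqrt{KT}+\sum_i\sqrt{2T/i}\le4\sqrt{KT}$, because $M(2\Delta_i)\ge i$. □

For this particular pair, Lattimore (2018) has a sharper result, with neither the floor nor the $\log\log T$ factor. The point here is that a short calculation replaces the design of an algorithm.

Next we determine the achievable regrets relative to the $k$-th best arm. This sharpens the trade-off of Zhu and Nowak (2020).

**Corollary 2.** *Let $l=\lfloor K/2\rfloor$, let $b_1\ge\dots\ge b_l\ge\sqrt{T\log T}$, and let $B=\min_{k\le l}(T\Delta_k+b_k)$.*

- *If $k\,b_kb_l\ge KT$ whenever $b_k<T$, then NestUCB attains $C\log\log T\cdot B$.*
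- *If $B$ is achievable, then $k\,b_kb_l\ge cKT$ whenever $b_k\le cT$.*

*Proof.* The bound is 1-regular and at least $F$. Put $b_k=b_l$ for $k>l$. Then $\min(b_k,Th)\le b_\Delta(k,h)\le b_k$. Since $\log_+y\le y$, we have $\Gamma_B\le\max_{k:b_k<T}KT/(kb_k)$. Under the first hypothesis this is at most $b_l\le B$.

For the second claim, let $h=68e\,b_k/T\le1$. Take $l$ optimal arms and give the others gap $h$. For the bound $68B$, these other arms are bad and $\theta_\Delta(h)\ge1/k$. Proposition 1 gives $K/(2kh)\le68b_l$. □

Finally, guarantees can be combined at a cost that does not depend on their number.

**Corollary 3.** *Let $B_1,\dots,B_n\ge F$ be $\kappa$-regular. If $\min(B_\alpha,B_\beta)$ is achievable for every pair $\alpha,\beta$, then $C_\kappa\log T\log\log T\cdot\min_\alpha B_\alpha$ is achievable.*

The proof is at the end of **Appendix A**.

## 6 Conclusions and future work

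For regular bounds above the floor, one inequality decides achievability up to a sharp factor $\log\log T$, and nested random clusters attain every bound that passes the test.

The results do not cover bounds that depend on arm labels, variances or the value of $r^*$, nor an unknown horizon. NestUCB must evaluate $b_{\hat\Delta}$, which may be hard for a complicated $B$. Its constants are large, and we make no empirical claim. It remains open to characterize this whole class up to a constant factor. By Theorem 2, that will require more than (3).

# Appendix

## A Proof of Proposition 1

We use two standard facts (Garivier et al., 2019). The laws $P,P'$ of the history under Gaussian means $r,r'$ satisfy $\mathrm{KL}(P,P')=\frac12\sum_i(r_i-r_i')^2\,\mathbb E_PN_i$. Also, for any two laws and any event $E$ with $P(E)\ge1/2$,

$$\mathrm{KL}(P,P')\ge\tfrac12\log\frac1{4P'(E)}.\tag{4}$$

Take an algorithm that achieves $B$, and run it on the means $-\Delta_i$. In this proof, $\theta$ and "bad" refer to $8\kappa B$, while $b_\Delta$ refers to $B$.

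For a power of two $g\le1$, let $G$ be the set of bad arms with gap in $(g/2,g]$, and suppose it is nonempty. Let $h$ be the gap in $G$ with the largest $\theta_\Delta(h)$, and let $k$ attain the maximum in that quantity. We may assume that

$$y:=k\,\theta_\Delta(h)=\log\frac{Th}{8\kappa\,b_\Delta(k,h)}>0.$$

By $B\ge1$ and (2), we have $y\le\log T\le Th^2$.

We claim that every $Q\subseteq G$ with $|Q|=k$ satisfies $\mathbb EN_Q\ge y/(16h^2)$, where $N_Q=\sum_{i\in Q}N_i$. Let $E=\{N_Q\le T/2\}$.

**Case a: $P(E)<1/2$.** Then $\mathbb EN_Q\ge T/4$, and the claim follows.

**Case b: $P(E)\ge1/2$.** Take $b'\in(b_\Delta(k,h),Th)$, and choose $\delta_1,\dots,\delta_k$ whose value in the definition of $b_\Delta(k,h)$ is at most $b'$. Change the means in $Q$ to $2h-\delta_1,\dots,2h-\delta_k$. Each mean moves by at most $4h$.

The lifted arms now have gaps $\delta_j$, and each other arm has gap $\min(1,\Delta_i+2h)$. Every arm of $Q$ had gap at most $2h$, so the $j$-th smallest of the other gaps is at least $\Delta_{k+j}\vee h$. Regularity with $A=1$ bounds the new regret by $\kappa b'$.

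On $E$, at least $T/2$ pulls have gap at least $h$. Hence $P'(E)\le2\kappa b'/(Th)$. By (4),

$$8h^2\,\mathbb EN_Q\ge\tfrac12\log\frac{Th}{8\kappa b'}.$$

Letting $b'\downarrow b_\Delta(k,h)$ proves the claim.

It follows that all but at most $k-1$ arms of $G$ have $\mathbb EN_i\ge y/(16kh^2)$. Since $h\le2\Delta_i$ on $G$,

$$\sum_{i\in G}\frac{\theta_\Delta(\Delta_i)}{\Delta_i}\le64\sum_{i\in G}\Delta_i\,\mathbb EN_i+\frac{2\log T}{g}.\tag{5}$$

Sum over the nonempty classes. By (2), the last terms total at most $4B(\Delta)$. Thus $\Gamma_{68\kappa B}\le\Gamma_{8\kappa B}\le68B$. □

**Proof of Corollary 3.** Let $B=\min_\alpha B_\alpha$. Fix $\Delta$ and choose $\alpha$ with $B_\alpha(\Delta)=B(\Delta)$. For each class $G$, some $B_\beta$ gives the same value of $b_\Delta(k,h)$ as $B$. The proof of (5) therefore applies to an algorithm that achieves $\min(B_\alpha,B_\beta)$. So each class contributes at most $66B(\Delta)$. By (2) there are at most $\log_2T$ nonempty classes. Hence $66\kappa\log_2T\cdot B$ satisfies (3), and Proposition 2 applies. □

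## B Proof of Proposition 2

Put

$$\epsilon=\kappa^2160^\kappa B(\Delta)/T,\qquad k=M(\epsilon).$$

If $k=K$, then $R_T\le T\epsilon$ and we are done. So assume $k<K$. Then $1/T\le\epsilon<1$, and all arms after $k$ are bad.

### B.1 The good event

We realize the copies of each arm as the points, or *marks*, of a unit-rate Poisson process on $(0,\infty)$. Thinning to density $d$ keeps the marks that are at most $d$. The algorithm makes no other use of the marks, so this has the same law as Algorithm 1.

At most $J$ rounds begin, because round $m$ needs at least $4^m$ pulls. Each round has at most $J$ tests, because a completed test has at most $T$ copies and each repetition halves their number. Draw all $J^2$ potential test averages of every copy in advance.

A copy's test in round $m$ is **faulty** if its average is more than $h_m/8$ from the mean. This has probability at most $\rho$. A copy is **reliable** if none of its potential tests is faulty. Copies are reliable independently, each with probability at least $1/2$.

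Let $\mathcal E$ be the event that the following four statements hold.

- **(E1)** Every verification in round $m$ is accurate to $h_m/8$.
- **(E2)** In every test of $n\ge2x$ copies, at most $n/4$ are faulty.
- **(E3)** For all $m\le J$ and $d>0$, among copies with mark at most $d$, at most $2dM(4h_m)+x$ have gap at most $4h_m$. Also, at least $dM(h_m)/4-x$ are reliable and have gap at most $h_m$.
- **(E4)** Whenever a thinning, or the initial draw, keeps at most $160x$ copies in conditional expectation, it keeps at most $321x$.

There are at most $T$ verifications, and each fails (E1) with probability at most $2e^{-x}$. A test fails (E2) with probability at most $2^n\rho^{n/4}\le e^{-x}$. For a Poisson process $Z$ of rate $\lambda$, the processes $e^{Z(d)-(e-1)\lambda d}$ and $e^{-Z(d)+(1-1/e)\lambda d}$ are martingales. The maximal inequality bounds the failure probability of each part of (E3) by $e^{-x}$ for each $m$. Chernoff's bound gives $e^{-x}$ for each case of (E4). Since $e^{-x}=T^{-2}$, we get $\mathbb P(\mathcal E^c)\le C/T$.

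On $\mathcal E$, the champion's mean is always at least $u$. In particular $u\le r^*$, so a non-faulty test in round $m$ never deletes a copy with gap at most $h_m$.

### B.2 The cluster is not too large

Call a round **large** if it starts with more than $321x$ live copies, and **small** otherwise.

**Lemma 1.** *On $\mathcal E$, if round $m$ is large, then $d_s\le4\theta_D(h_s)$ for every $s<m$ and every gap vector $D\ge\Delta$ (coordinatewise).*

*Proof.* Reliable copies with gap at most $h_s$ pass all tests through round $s$. By (E3), $\hat M_s\ge M(h_s)$ for every completed round $s$, and this also holds for $s=0$. Hence the vector computed in Density$(s)$ satisfies

$$\hat\Delta_i\le2(\Delta_i\vee h_s)\le2(D_i\vee h_s).$$

Whenever $b_{\hat\Delta}(l,h_s)<Th_s$, regularity with $A=2$ gives $b_D(l,h_s)\le\kappa2^\kappa b_{\hat\Delta}(l,h_s)$. Therefore $\hat\theta_s\le\theta_D(h_s)$.

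Suppose $d_s>4\hat\theta_s$. Then $d_s\le160x/\hat M_s$, so that step kept at most $160x$ copies in conditional expectation. By (E4), all later rounds are small, a contradiction. □

### B.3 The cluster is not too small

Among the reliable copies of arms $1,\dots,k$, call the one with the smallest mark $\xi$ the **anchor**. The mark $\xi$ is exponential with rate at least $k/2$. Define

$$\epsilon'=\epsilon\,e^{k\xi/4},\qquad\text{so that}\qquad\mathbb E\epsilon'\le2\epsilon.$$

**Lemma 2.** *On $\mathcal E$, in every round $m$ with $h_m\ge\epsilon'$, the anchor stays live, and $u\ge r^*-3h_m/2$ after the reference step.*

*Proof.* We use induction on $m$, and prove in addition that

$$k\,d_m\ge4\log(h_m/\epsilon)\tag{6}$$

for $m\ge0$ with $h_m\ge\epsilon'$. Inequality (6) gives $d_m\ge\xi$, so the anchor is drawn initially and survives thinning.

Suppose the anchor is live at the start of round $m$. Its average is at least $r^*-9h_m/8$. Either $u$ is already this large, or the scan stops no later than at the anchor, since (E1) implies that a non-faulty copy passes verification. In both cases $u\ge r^*-3h_m/2$. The anchor passes all tests of this round, and every non-faulty survivor has gap at most $4h_m$.

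If $L_m\ge4x$, the last test of the round kept at least half of its copies. By (E2), at least $L_m/2$ survivors are non-faulty. By (E3), $L_m/2\le2d_{m-1}M(4h_m)+x$, and so

$$\hat M_m\le40M(4h_m).\tag{7}$$

Inequality (7) is trivial for $m=0$.

We now prove (6). If $m\ge1$ and $d_m=d_{m-1}$, it follows from the previous round. Otherwise $d_m=\mathrm{Density}(m)$. For $m\ge1$, strict thinning forces $L_m\ge4x$, because $L_m<4x$ would give $160x/\hat M_m>d_{m-1}$. Live counts only decrease, so (7) then holds at every index $s\le m$.

**Case a: $\hat M_m<80k$.** Then $kd_m\ge160xk/\hat M_m\ge4\log T$, which implies (6).

**Case b: $\hat M_m\ge80k$.** For $j\ge1$, write $\hat\Delta_{k+j}=h_s$, so that $\hat M_s\ge k+j$. Either $s=m$ or $\hat M_m<k+j$, and in both cases $\hat M_s\ge80k$. By (7),

$$M(4h_s)\ge\hat M_s/40\ge k+j/80.$$

Thus $\hat\Delta_{k+j}\ge\Delta_{k+\lceil j/80\rceil}/4$. Since $\Delta_k\le h_m$, regularity with $A=80$ gives

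$$b_{\hat\Delta}(k,h_m)\le B(\Delta_1,\dots,\Delta_k,\hat\Delta_{k+1},\dots,\hat\Delta_K)\le\kappa80^\kappa B(\Delta).$$

Hence $\hat\theta_m\ge k^{-1}\log(h_m/\epsilon)$, which implies (6). □

### B.4 Counting the regret

Call an arm **costly** if its gap exceeds $8\epsilon'$. All other pulls contribute at most $8T\epsilon'$, whose expectation is at most $16T\epsilon$.

Work on $\mathcal E$ and suppose a costly arm exists, so that $\epsilon'<1/8$. Since $u$ never decreases, Lemma 2 gives

$$u\ge r^*-\tfrac32\max(h_m,2\epsilon')$$

after every reference step. This has two consequences. First, the champion in step 3 is not costly. Second:

> $(*)$ A copy of a costly arm with gap greater than $4h_m$ is deleted by any non-faulty test in round $m$.

**A sum that controls the tests.** For $i>k$, let $g_i$ be the least power of two with $g_i\ge\Delta_i$. For $j\ge0$, obtain $\Delta^{(j)}$ by replacing each such $\Delta_i$ with $\min(1,2^jg_i)$. Regularity gives $B(\Delta^{(j)})\le\kappa B(\Delta)\le T\epsilon$. So these arms remain bad, and (3) gives

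$$\sum_{i>k}\frac{\theta_{\Delta^{(j)}}(\Delta_i^{(j)})}{\Delta_i^{(j)}}\le\kappa B(\Delta).\tag{8}$$

For a copy $a$ of an arm $i>k$, call the pair $(a,m)$ **counted** if:

1. $a$ is live at the start of round $m$, and $\Delta_i\le8h_m$;
2. either the round is small, or the mark of $a$ is at most $4\theta_{\Delta^{(j)}}(2^jg_i)$, where $2^jg_i=\min(1,8h_m)$.

On $\mathcal E$, Lemma 1 shows that condition 1 implies condition 2. Let $\Sigma$ be the sum of $n_m\Delta_i$ over the counted pairs.

Let $D_m$ be the largest gap in $(\epsilon,8h_m]$, or $0$ if there is none. Summing geometric series over the distinct values $g$ of the $g_i$, and using (2),

$$\sum_m4^mD_m\le\sum_g g\sum_{m:\,8h_m\ge g}4^m\le\frac C{\Delta_{k+1}}\le\frac{CB(\Delta)}{\log T}.\tag{9}$$

Write $\ell=\log\log T$, so that $n_m\le C\ell4^m$. By (9), small rounds contribute at most $C\ell B(\Delta)$ to $\Sigma$. In large rounds, the expected number of counted copies of an arm is at most the threshold in condition 2. Each pair $(i,j)$ corresponds to at most three rounds. By (8),

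$$\mathbb E\Sigma\le C\ell B(\Delta)+C\ell\sum_{j\ge0}2^{-j}\sum_{i>k}\frac{\theta_{\Delta^{(j)}}(\Delta_i^{(j)})}{\Delta_i^{(j)}}\le C\kappa\ell B(\Delta).\tag{10}$$

We now divide the pulls of costly arms into three cases.

**Case a: runs.** A counted pair $(a,m)$ starts a *run*. It consists of the tests of $a$ from its first test in round $m$ through its first non-faulty test from then on. It also includes any verification of $a$ that follows a faulty test in the run.

Condition on the marks and on the history before round $m$. The test with index $t\ge0$ in the run occurs with probability at most $\rho^t$, and in round at most $m+t$. Since $\rho v_m\le n_m$, the expected number of pulls in the run is at most

$$\sum_{t\ge0}(4\rho)^t(n_m+\rho v_m)\le3n_m.$$

The total regret $W$ of all runs therefore satisfies $\mathbb EW\le3\,\mathbb E\Sigma$.

For a costly arm $i$, the first round with $4h_m<\Delta_i$ has $\Delta_i\le8h_m$. By $(*)$, on $\mathcal E$ the runs cover all its tests from that round on. They also cover its first tests in earlier rounds, and all its verifications after faulty tests.

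**Case b: repeated tests of costly copies with gap at most $4h_m$.** Such a copy can exist only if $h_m>2\epsilon'$. Suppose the preceding test involved $n$ copies. The repetition involves fewer than $n/2$, so the pulls in question cost at most $2nh_mn_m$.

By (E2), the preceding test deleted at least $n/4$ non-faulty copies, each with gap greater than $h_m$. Charge $8h_mn_m$ to each of them. A copy is charged at most once. If its gap is at most $8h_m$, the charge is at most eight times its term in $\Sigma$. Otherwise it is costly, and the charge is at most the regret of its last test, which belongs to a run. This case costs at most $8\Sigma+W$.

**Case c: verification after a non-faulty test.** This occurs at most once per round, since the copy passes and the scan ends. If $h_m<\epsilon'$, the copy has $Y_a>u\ge r^*-3\epsilon'$, so it is not costly. If $h_m\ge\epsilon'$, its average is at least the anchor's, so its gap is at most $2h_m$. By (9), this case costs at most $\sum_mv_mD_m\le CB(\Delta)$.

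The event $\mathcal E^c$ contributes at most $C$. Altogether,

$$R_T\le16T\epsilon+14\,\mathbb E\Sigma+CB(\Delta),$$

and (10) completes the proof. □

## C Proof of Theorem 2

Let $S$ be a sufficiently large even integer. Put $K=4^S$, $T=2^{10S}$, $k_0=2^{S-2}$ and $\eta=4^{-S}$. Define

$$B(\Delta)=F(\Delta)\vee\frac{\log T}{k_0}\sum_{i:\Delta_i>0}\frac1{\Delta_i}\quad\text{if }\Delta_{k_0}=0,$$

and $B(\Delta)=\infty$ otherwise. The calculation for (1) shows that $B$ is 2-regular. For $k<k_0$ we have $b_\Delta(k,h)=\infty$. Hence $\theta_\Delta\le\log T/k_0$, and (3) holds.

Suppose that an algorithm achieves $aB$, with $1\le a\le S$. We show that $a\ge c\log S$.

### C.1 Two priors

Under the first prior, the means are independent. Each equals $-2^{-s}$ with probability $2^{-s}$ for $1\le s\le S$, and equals $0$ with probability $2^{-S}$. Under the second prior, each zero mean is independently raised to $\eta$ with probability $1/2$. Let $P_0,P_1$ be the resulting laws of the history.

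Except with probability $e^{-k_0/4}\le1/T$, at least $k_0$ arms have the top mean, which is $0$ or $\eta$ respectively. The average regrets therefore satisfy

$$\bar R_0\le CaS^22^S,\qquad\bar R_1\le CaS4^S\le8^S.\tag{11}$$

Let $E$ be the event that the total reward is at most $T\eta/4$. The total noise is $N(0,T)$, so $P_0(E)\ge1/2$. When the top mean is $\eta$, the event $E$ requires either $\sum_i\Delta_iN_i\ge T\eta/2$ or noise at most $-T\eta/4$. Since $T\eta=2^{8S}$, (11) gives $P_1(E)\le2^{-4S}$. By (4), $\mathrm{KL}(P_0,P_1)\ge S$.

### C.2 Reduction to one arm

Choose an arm uniformly, fix its mean at $y$, and draw the other means from the first prior. Write $Q_y$ for this law and $N$ for the number of pulls of the chosen arm. Then $N$ is a randomized stopping time of that arm's rewards, and the randomization does not depend on $y$. Let $q(n)=Q_{\eta/2}(N>n)$.

Revealing which arms have negative means, and their values, can only increase $\mathrm{KL}(P_0,P_1)$. The remaining means are then independent. For one such arm, let $\Lambda_n$ be the likelihood ratio of $\eta$ against $0$ after $n$ pulls. Its posterior probability of $\eta$ is $\Lambda_n/(1+\Lambda_n)\le\sqrt{\Lambda_n}$. By convexity, its next pull contributes at most $\eta^2\sqrt{\Lambda_n}/2$ to the divergence. Moreover,

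$$\mathbb E_{Q_0}\big[\sqrt{\Lambda_n};N>n\big]=e^{-n\eta^2/8}q(n).$$

The expected number of these arms is $2^S$. With $\bar n=S4^S$ and $\bar q=q(\bar n)$, the chain rule gives

$$S\le2^{S-1}\eta^2\sum_{n\ge0}e^{-n\eta^2/8}q(n)\le2^{S-1}(\eta^2\bar n+9\bar q).$$

Hence $\bar q\ge S2^{-S}/5$.

### C.3 The cost of surviving many scales

Write $Q=Q_{\eta/2}$ and $Q^s=Q_{-2^{-s}}$. We claim that

$$\sum_{s=1}^S4^{-s}\,\mathbb E_{Q^s}N\ge c\,\bar q\,S\log S.\tag{12}$$

For $S/2\le s\le S$, put

$$n_s^-=\lfloor4^s/S^2\rfloor,\qquad n_s^+=\lfloor4^s(\log S)/16\rfloor,\qquad\alpha_s=q(n_s^-),\qquad\beta_s=q(n_s^+).$$

Then $\alpha_s\ge\beta_s\ge\bar q$. Let $Z_n$ be the likelihood ratio of $Q^s$ against $Q$ on the arm's first $n$ rewards. The two means differ by at most $2^{1-s}$. So under $Q$, the variable $\log Z_{n_s^-}$ is Gaussian with variance at most $4/S^2$ and mean equal to minus half its variance. It follows that

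$$Q\big(Z_{n_s^-}\notin[1/2,2]\big)\le2e^{-cS^2}\le\bar q/4.$$

The event $G_s=\{N>n_s^-,\ Z_{n_s^-}\in[1/2,2]\}$ therefore has $Q^s(G_s)\ge3\alpha_s/8$. Later rewards are independent of this initial segment, so $\mathbb E_Q[Z_{n_s^+}^2;G_s]\le4S^{1/4}\alpha_s$. By Cauchy–Schwarz,

$$Q^s(G_s,\ N\le n_s^+)\le\sqrt{4S^{1/4}\alpha_s(\alpha_s-\beta_s)}.$$

Consequently, for large $S$,

$$\beta_s\ge(1-S^{-1/2})\alpha_s\quad\Longrightarrow\quad Q^s(N>n_s^+)\ge\bar q/4.\tag{13}$$

**Case a: $\alpha_{S/2}>S^4\bar q$.** At $s=S/2$ we have $4^{-s}\mathbb E_{Q^s}N\ge4^{-s}n_s^-Q^s(G_s)\ge cS^2\bar q$. This proves (12).

**Case b: $\alpha_{S/2}\le S^4\bar q$.** Each integer lies in $O(\log S)$ of the intervals $(n_s^-,n_s^+]$. Since $q$ is nonincreasing,

$$\sum_{s=S/2}^S\log\frac{\alpha_s}{\beta_s}\le C\log S\cdot\log\frac{\alpha_{S/2}}{\bar q}\le C\log^2S.$$

So the hypothesis of (13) fails for at most $C\sqrt S\log^2S$ values of $s$. At least $S/4$ values remain, and each contributes at least $c\bar q\log S$. This proves (12).

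Finally, under the first prior,

$$\bar R_0\ge K\sum_{s=1}^S4^{-s}\,\mathbb E_{Q^s}N-1\ge cS^22^S\log S.$$

Comparing with (11) gives $a\ge c\log S$. Since $\log S$ is of order $\log\log T$, the theorem follows. □
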